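# The Algorithmic Price of Adversarial Tail Risk Control: Logarithmic Rates Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an online algorithm can jointly enforce limits on Conditional Value-at-Risk (CVaR) and Value-at-Risk (VaR) against an adversary, assuming only that the limits can be enforced at all. One CVaR limit can be enforced at rate $T^{-1/2}$, and so can any number of VaR limits. For every enforceable combination, Blackwell's approachability theory guarantees that some strategy attains this rate. We prove that algorithms cannot come close. A randomized replanning algorithm has expected violation $O(1/\log T)$ on every enforceable instance. Conversely, we construct one fixed, fully known, finite instance, with a single CVaR limit and finitely many VaR limits, on which no algorithm achieves $O(1/\log^pT)$ for any $p>1$, whatever its running time. For regular rates $\varepsilon$, the dividing line is the convergence of $\sum_T\varepsilon(T)/T$. Along sample paths, an algorithm can always drive the violation to zero, but in general at no computable rate. The same conclusions hold for Blackwell approachability of semialgebraic sets.

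## 1. Introduction

Automated systems in finance and content generation are often held to several risk requirements at once. A VaR limit restricts how often the loss crosses a threshold, and a CVaR limit restricts how large the worst losses are on average. These requirements must be met throughout a deployment of unknown length, while the environment changes and possibly reacts to the system.

Each kind of limit has its own online method. VaR limits are linear in the loss distribution and are handled by conformal updates (Gibbs & Candès, 2021; Lekeufack et al., 2024). Chen, Shen, Deng and Lei (2026) enforce one CVaR limit up to $O(T^{-1/2})$ by learning the threshold in the Rockafellar–Uryasev (RU) formula. They describe the slowdown from $O(1/T)$ as the price of nonlinearity. Their guarantee assumes a safeguard action with minimal loss, and it does not bound how often this action is used.

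We ask what nonlinearity costs when limits must hold jointly and there is no free safeguard. At first the answer seems to be known. The problem is one of approaching a non-convex set, and every approachable set is approachable at rate $T^{-1/2}$ (Blackwell, 1956; Hou, 1971; Spinat, 2002). However, this theorem only asserts that a strategy exists. We show that the best rate available to an *algorithm* is logarithmic.

The obstruction is the RU threshold itself. In our hard instance, the thresholds at which a controller can safely settle form a Cantor set with no computable point. An algorithm must therefore keep visiting gaps of this set, later than any computable schedule allows. Nature can punish each visit by an amount that depends on the gap but not on the time. Spreading a visit at random over $n$ doublings of time reduces its expected cost at any given time by a factor of $n$. This is the source of the logarithm.

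**Contributions.**

- We give an algorithm with expected violation $O(1/\log T)$ on every controllable instance. For a fixed instance it runs in polynomial time.
- We prove a matching integral test. One CVaR limit, added to VaR limits, rules out $O(1/\log^pT)$ for every $p>1$ and every algorithm, even against a fixed sequence of data.
- We show that almost sure control is always achievable by an algorithm, but that no computable rate for it can be guaranteed.
- We extend the lower bounds to the use of a safeguard and to a single convex risk measure, and both bounds to Blackwell approachability.

### 1.1 Related Work

**Conformal Control of Tail Risk.** Our starting point is Chen et al. (2026), who build on Rockafellar and Uryasev (2000). Yeh et al. (2026) add regret guarantees for a decision cost, against comparators that are safe in almost every round. For exchangeable data, Feldman et al. (2026) show that direct conformal calibration of a monotone, weakly continuous risk functional is valid exactly when the functional is quasi-convex under mixtures, which CVaR is not. We identify an online consequence of the same non-convexity.

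**Approachability.** Blackwell (1956) gave a geometric condition under which a closed set is approachable at rate $T^{-1/2}$. Hou (1971) and Spinat (2002) proved that every approachable closed set has a subset satisfying it. Telgarsky (2011) notes that it is unclear how to build a strategy without first finding that subset. Perchet (2014), crediting Mannor, notes that concatenating increasingly accurate strategies may fail for non-convex targets. We show that these difficulties are unavoidable and measure their cost.

**Computation in Repeated Games.** Mannor and Tsitsiklis (2009) show that testing approachability of a polyhedron is NP-hard, and Lehrer and Solan (2009) study strategies with bounded memory. Games in which optimal play is not computable go back to Rabin (1957); see also Nachbar and Zame (1996). These works do not give convergence rates for general algorithms.

**Tools.** Our upper bounds use control with a guide (Krasovskii & Subbotin, 1988) and a randomized doubling trick. Our lower bounds use Kleene's inseparable sets, the Davis–Putnam–Robinson–Matiyasevich theorem, and the majority-vote argument that randomness cannot separate such sets (Jockusch & Soare, 1972). Encoding computation in products of linear maps is standard in control theory (Blondel & Tsitsiklis, 2000).

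## 2. Risk Control by Randomized Replanning

Section 2.1 defines the problem, and Section 2.2 removes the sampling noise. Section 2.3 states the algorithm and the main theorems. Section 2.4 gives the tool behind the upper bounds, and Section 3 builds the instance behind the lower bounds. Proofs are in Appendix B.

### 2.1 Setting

For a law $\mu$ on $[0,1]$, write $G_\mu(u)=\mu((u,1])$. For $\beta\in(0,1)$ and $\tau=1-\beta$,

$$\operatorname{CVaR}_\beta(\mu)=\min_{c\in[0,1]}\Big\{c+\frac1\tau\int_c^1G_\mu(u)\,du\Big\}=\frac1\tau\int_0^1\min\{G_\mu(u),\tau\}\,du.\tag{1}$$

An *instance* consists of a finite set $\mathcal A$ of actions, a finite set $\mathcal B$ of scenarios, loss laws $\nu(a,b)$ on $[0,1]$, and finitely many limits. A *CVaR limit* requires $\operatorname{CVaR}_\beta(\mu)\le\alpha$. The *VaR limits* require $G_\mu(u_j)\le\delta_j$ for $j=1,\dots,J$. Each $\nu(a,b)$ is a finite mixture of point masses and uniform laws, and all parameters are rationals in $[0,1]$. Let $\Phi(\mu)\in[0,1]$ be the largest amount by which $\mu$ exceeds a limit, or zero if it meets them all.

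In round $t$, the decision-maker chooses weights $\lambda_t\in\Delta(\mathcal A)$. Nature sees the past and $\lambda_t$, and chooses $b_t$. Then $a_t\sim\lambda_t$ and $R_t\sim\nu(a_t,b_t)$ are drawn, and $(a_t,b_t,R_t)$ is revealed. The *violation* is

$$V_T=\Phi(\hat\mu_T),$$

where $\hat\mu_T$ is the empirical law of $R_1,\dots,R_T$.

We distinguish three kinds of decision-maker.

- A *controller* is any measurable rule, possibly randomized.
- A *policy* is a deterministic controller that depends only on past scenarios.
- An *algorithm* is a controller implemented by a probabilistic Turing machine. It may compare past losses with rationals, and in every round it outputs rational weights almost surely. It may be tailored to the instance and has no bound on time or memory. It is not told $T$.

The instance is *controllable* if some controller has $\mathbb EV_T\to0$ uniformly over Nature's strategies.

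A *rate* is a computable nonincreasing sequence of positive rationals $\varepsilon(T)\to0$. It is *effectively summable* if, for any rational $\epsilon>0$, one can compute $T_0$ with $\sum_{T\ge T_0}\varepsilon(T)/T\le\epsilon$. Up to rounding, examples are $1/\log^pT$ and $1/(\log T\,(\log\log T)^p)$ for rational $p>1$.

### 2.2 Bounding the Violation by the Average Loss Law

Extend $\nu$ bilinearly to mixed actions, and define

$$\bar\mu_T=\frac1T\sum_{t\le T}\nu(\lambda_t,b_t),\qquad \bar V_T=\Phi(\bar\mu_T).$$

We use the Hilbert norm $\|\mu\|^2=\int_0^1G_\mu^2+\sum_jG_\mu(u_j)^2$ on survival functions. Laws and differences of laws have norm at most $D=\sqrt{1+J}$. By (1), $\Phi$ is $L$-Lipschitz, where $L$ is the largest of $1$ and the numbers $1/(1-\beta)$ occurring in the limits.

**Lemma 2.1.** *For every controller and every Nature, $\mathbb E|V_T-\bar V_T|\le LD/\sqrt T$, and $|V_T-\bar V_T|=o(T^{-1/4})$ almost surely.*

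Neither kind of limit is difficult on its own.

**Proposition 2.2.** *If a controllable instance has only VaR limits, or has one CVaR limit and no other limit, then some algorithm has $\mathbb EV_T=O(T^{-1/2})$, uniformly over Nature.*

### 2.3 Randomized Replanning and Main Bounds

Consider the $N$-round policies whose weights are multiples of $1/N$. Let $\mathrm{Plan}(N)$ be one that minimizes the worst case of $\max_{T\le N}T\bar V_T^2$. It is found by dynamic programming. Algorithm 1 follows such plans and discards them at rare random times.

> **Algorithm 1: Randomized Replanning**
>
> Set $\theta_{-1}=0$. For $k=0,1,2,\dots$:
> 1. Draw $j_k$ uniformly from $\{2^k,\dots,2^{k+1}-1\}$ and set $\theta_k=2^{j_k}$.
> 2. In rounds $\theta_{k-1}+1,\dots,\theta_k$, follow $\mathrm{Plan}(\theta_k-\theta_{k-1})$, ignoring all earlier rounds.

**Theorem 2.3.** *On every controllable instance, the following hold uniformly over Nature.*

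1. *Some policy has $\mathbb EV_T\le2LD/\sqrt T$ for all $T$.*
2. *Algorithm 1 has $\mathbb EV_T=O(1/\log T)$ and takes time polynomial in $t$ in round $t$. More generally, let $\varepsilon$ be a rate with $\sum_T\varepsilon(T)/T=\infty$ and $\varepsilon(2T)\ge\frac34\varepsilon(T)$ for large $T$. Then some algorithm has $\mathbb EV_T=O(\varepsilon(T))$.*
3. *Some deterministic algorithm has $\bar V_T\to0$. Hence $V_T\to0$ almost surely.*

The constants and the degree of the polynomial depend on the instance. Part 1 is the Blackwell–Hou–Spinat theorem in our setting, and we include it for comparison. Our main result is that parts 2 and 3 are sharp.

**Theorem 2.4.** *For every rational $\beta\in(0,1)$, there is a controllable instance with one $\operatorname{CVaR}_\beta$ limit and finitely many VaR limits that has the following properties.*

1. *For every algorithm and every effectively summable rate $\varepsilon$, there is a fixed computable sequence $b_1,b_2,\dots$ against which*
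$$\limsup_{T\to\infty}\frac{\mathbb EV_T}{\varepsilon(T)}=\infty.$$
2. *For every rate $\varepsilon$, there is one computable strategy of Nature against which every algorithm almost surely has $V_T>\varepsilon(T)$ for infinitely many $T$.*

**Remark 2.5 (Horizon and slack).** If $T$ is known, $\mathrm{Plan}(T)$ achieves $O(T^{-1/2})$. So the doubling trick fails here, and no algorithm can repair it. If all limits can be strictly tightened without losing controllability, then Theorem 2.3(3), applied to the tightened limits, also gives $O(T^{-1/2})$. The logarithmic rate is thus the price of control that is both horizon-free and tight.

### 2.4 Achieving the Upper Bounds via a Guide

Let $\mathcal M$ be the convex hull of the laws $\nu(a,b)$. To *play from $(t,\mu)$*, with $\mu\in\mathcal M$, is to start in round $t+1$ as if $\bar\mu_t=\mu$. The next lemma converts control on long time scales into control at rate $T^{-1/2}$ on short ones.

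**Lemma 2.6.** *Fix $0\le t<N$ and $\mu\in\mathcal M$. Suppose that, along a sequence of integers $m\to\infty$, there are $\mu_m\to\mu$ and controllers playing from $(mt,\mu_m)$ with $\mathbb E\bar V_{mT}\to0$, uniformly over Nature, for each integer $T\in(t,N]$. Then some policy playing from $(t,\mu)$ guarantees $\bar V_T\le LD/\sqrt T$ for all $T\in(t,N]$.*

## 3. A Hard Instance

### 3.1 Construction

**Safe thresholds.** Fix disjoint computably enumerable sets $A_0,A_1$ of positive integers such that no computable $\{0,1\}$-valued function equals $0$ on $A_0$ and $1$ on $A_1$. For example, let $A_i$ contain those $n$ for which the $n$th program outputs $1-i$ on input $n$. Define the nonempty compact set

$$\mathcal P=\Big\{\sum_{n\ge1}2\sigma_n3^{-n}:\ \sigma_n\in\{0,1\},\ \sigma_n=i\text{ whenever }n\in A_i\Big\}.$$

It is a decreasing intersection of computable finite unions of closed rational intervals. By compactness, the set

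$$\mathcal E=\{(z_1,z_2)\in\mathbb N^2:\ z_2\ge1,\ \operatorname{dist}(z_1/z_2,\mathcal P)>1/z_2\}$$

is computably enumerable. Here $\mathbb N$ includes $0$.

The Davis–Putnam–Robinson–Matiyasevich theorem (see Davis, 1973) says that every computably enumerable set is Diophantine. So there is $Q\in\mathbb Z[z_1,\dots,z_d]$ such that $\mathcal E$ is the projection of

$$\mathcal Z=\{z\in\mathbb N^d:Q(z)=0\}$$

onto the first two coordinates. For $\xi,\eta\in[0,1]$, set

$$p_{\xi,\eta}(z)=1-Q(z)^2-(\eta z_2^2-2\xi z_1z_2+z_1^2).$$

This polynomial is affine in $(\xi,\eta)$. If $\xi\in\mathcal P$, then

$$p_{\xi,\xi^2}(z)=1-Q(z)^2-(z_2\xi-z_1)^2\le0\quad\text{for all }z\in\mathbb N^d,\tag{2}$$

because either $Q(z)^2\ge1$ or $|z_2\xi-z_1|>1$.

Let $\mathcal V$ be the finite-dimensional space of real polynomials in $z$ of degree at most $\max\{2,2\deg Q\}$. Write $|p|$ for the largest absolute coefficient of $p$. Choose a rational $\gamma\in(0,1]$ so small that $|\gamma p_{\xi,\eta}|\le1/2$ for all $\xi,\eta\in[0,1]$, and that the scaled shifts

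$$(M_ip)(z)=\gamma\,p(z+e_i),\qquad i=1,\dots,d,$$

satisfy $|M_ip|\le|p|$ on $\mathcal V$.

**Action parameter.** The scenarios are $\mathcal B=\{\mathsf{idle},\mathsf{back},1,\dots,d\}$. Consider the box of all tuples $(\xi,\eta,(w_b,v_b)_{b\in\mathcal B})$ with

$$\xi,\eta\in[0,1],\qquad w_b\in[-4,4],\qquad v_b\in\mathcal V,\ |v_b|\le4.$$

Let $\mathcal A$ be its vertex set. We identify $\lambda\in\Delta(\mathcal A)$ with its barycenter in the box. All increments and loss laws below are affine in this point.

**Environment.** We keep a ledger $(S_t,W_t,H_t,X_t,Y_t)\in\mathbb R^3\times\mathcal V^2$, which starts at zero and has these increments.

| Scenario $b$ | $\Delta S$ | $\Delta W$ | $\Delta H$ | $\Delta X$ | $\Delta Y$ |
|---|---|---|---|---|---|
| $\mathsf{idle}$ | $\xi$ | $w_b$ | $\eta$ | $\gamma p_{\xi,\eta}-v_b$ | $v_b$ |
| $\mathsf{back}$ | $-1$ | $w_b$ | $-3$ | $-v_b$ | $v_b$ |
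| $i\in\{1,\dots,d\}$ | $2$ | $w_b$ | $-3$ | $-v_b$ | $M_iv_b$ |

Let

$$g(s)=\max_{c\in[0,1]}(2cs-c^2)=\int_0^12(s-c)_+\,dc.$$

Thus $g(s)$ equals $0$ for $s\le0$, equals $s^2$ on $[0,1]$, and equals $2s-1$ for $s\ge1$. We impose one nonlinear condition,

$$W_t\le t\,g(S_t/t),\tag{3}$$

and the polyhedral conditions

$$H_t\le W_t,\qquad |Y_t|\le W_t,\qquad |X_t|\le W_t-2S_t+t,\qquad (X_t+Y_t)(0)\le0.\tag{4}$$

Let $\Psi_t\ge0$ be the largest amount by which one of these conditions fails.

Idle rounds deposit $p_{\xi,\eta}$ into the registers $X$ and $Y$. The conditions force $Y$ to be empty when $S_t\le0$, and $X$ to be empty when $S_t\ge t$. By moving $S_t$ back and forth, Nature makes the decision-maker shift the deposited polynomial. The last condition then tests it at a point of Nature's choice.

**Losses and limits.** Write $r=(s,w,h,x,y)$ for a point in the convex hull of the increments. After division by $t$, (4) becomes a list of rational affine inequalities $\ell_j(r)\le0$, $j=1,\dots,J$, in the average increment. Set

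$$\tau=1-\beta,\qquad u_j=\frac23+\frac{j-1}{3J},\qquad\delta_j=\frac{\tau}{j+2},\qquad\alpha=\frac12+\frac1{3\tau J}\sum_{j=1}^J\delta_j,$$

so that $u_{J+1}=1$. Define a law $\mu_r$ on $[0,1]$ by

$$G_{\mu_r}(u)=\begin{cases}\tau+2\kappa(s-3u),&0\le u<1/3,\\ \tau/2+\kappa\big(w-2s+1-\frac1J\sum_j\ell_j(r)\big),&1/3\le u<2/3,\\ \delta_j+\kappa\,\ell_j(r),&u_j\le u<u_{j+1}.\end{cases}\tag{5}$$

The increments are bounded and $1>\tau>\tau/2>\delta_1>\dots>\delta_J>0$. So we can fix a rational $\kappa\in(0,1]$ for which (5) is always a survival function that lies below $\tau$ on $[1/3,1)$. The law $\mu_r$ is a mixture of point masses and the uniform law on $[0,1/3]$.

Let $\nu(a,b)=\mu_r$, where $r$ is the increment for $(a,b)$. The limits are $\operatorname{CVaR}_\beta\le\alpha$ and $G(u_j)\le\delta_j$ for $j\le J$.

### 3.2 Results for the Hard Instance

The limits express exactly the ledger conditions.

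**Lemma 3.1.** *If $\Psi_t=0$, then $\bar V_t=0$. In general, $\Psi_t\le Kt\bar V_t$, where $K=3/\kappa$.*

**Lemma 3.2.** *Some policy has $\bar V_t=0$ for all $t$ and all scenario sequences. In particular, the instance is controllable.*

Let $\bar\xi_t=\frac1t\sum_{s\le t}\xi_s$. If all rounds so far are idle, then $\bar\xi_t/3$ is the minimizing RU threshold of $\bar\mu_t$. Nature can punish this threshold for straying from $\mathcal P/3$, as follows.

For $z\in\mathcal Z$, put $n=\|z\|_1$ and write $z=e_{i_1}+\dots+e_{i_n}$. The *audit of $z$ at time $t$* has $2n$ phases. Phase $h$ occupies rounds $3^{h-1}t+1,\dots,3^ht$. Nature plays $\mathsf{back}$ in odd phases and $i_l$ in phase $2l$. Define

$$c_z=\frac{\gamma^{n+1}}{40\,K\,z_2^2\,9^n}.$$

**Lemma 3.3.** *Suppose that at most $c_zt$ of the first $t$ rounds are not idle, that $|z_2\bar\xi_t-z_1|\le1/2$, and that Nature audits $z$ at time $t$. Then, whatever the decision-maker does,*
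$$\max_{0\le h\le2n}\bar V_{3^ht}\ge c_z.$$

The penalty $c_z$ does not decrease with $t$. The last lemma shows that an algorithm exposes itself to it after every computable deadline. Let $I_z=\{\xi:|z_2\xi-z_1|\le1/4\}$.

**Lemma 3.4.** *Run any algorithm against a fixed scenario sequence that is eventually idle, and let $f:\mathcal Z\to\mathbb N$ be computable. Almost surely, there are $z\in\mathcal Z$ and $t\ge f(z)$ with $\bar\xi_t\in I_z$.*

## 4. Discussion and Extensions

### 4.1 Safeguard Actions

Add to the hard instance an action whose loss is always zero, such as abstention. Let $F_T$ be its average weight over the first $T$ rounds.

**Corollary 4.1.** *Both parts of Theorem 2.4 hold with $V_T+F_T$ in place of $V_T$.*

So an algorithm that uses the safeguard to attain $\mathbb EV_T=O(T^{-1/2})$ must, on some fixed sequence and for infinitely many $T$, use it more than $T/\log^2T$ times in expectation. The policy of Lemma 3.2 attains the same rate and never uses it.

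### 4.2 A Single Convex Risk Measure

**Corollary 4.2.** *Theorem 2.4 also holds for an instance whose limits are all CVaR limits.*

Such a list is the single constraint $\max_j(\operatorname{CVaR}_{\beta_j}-\alpha_j)\le0$. The left side is a law-invariant convex risk measure, an adjusted expected shortfall in the sense of Burzoni et al. (2022). Hence no algorithm can tightly control all such measures at a polynomial rate without a horizon.

### 4.3 Blackwell Approachability

**Corollary 4.3.** *Consider finite games with rational vector payoffs and closed semialgebraic targets defined over $\mathbb Q$. Let $V_T$ be the distance from the average payoff to the target. Parts 2 and 3 of Theorem 2.3 hold for every approachable target. Both parts of Theorem 2.4 hold for some approachable target.*

### 4.4 Scope

Our lower bound is a worst-case statement. The hard instance is large, and its losses have a continuous component. We do not know whether the logarithmic rate persists with finitely many loss values, or with one CVaR limit and only one VaR limit. Algorithm 1 needs the loss laws, and its running time is exponential in $|\mathcal A||\mathcal B|$.

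## Impact Statement

This work is theoretical. It shows that guarantees for separate risk limits need not combine into a comparable guarantee for all of them, even when the limits are jointly feasible. A known horizon or a safety margin restores the usual rate.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $V_T$, $\bar V_T$ | Violation of the empirical law and of the average loss law |
| $L$, $D$ | Lipschitz constant of $\Phi$; bound on the distance between laws |
| $\mathcal P$, $\mathcal Z$ | Safe values of $\xi$; certificates that an interval is unsafe |
| $S,W,H,X,Y$ | Ledger of the hard instance |
| $\Psi_t$ | Largest failure of (3) and (4) |
| $I_z$, $c_z$ | Unsafe interval and audit penalty for $z\in\mathcal Z$ |

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

The functions $\zeta_t(u)=\mathbf 1\{R_t>u\}-G_{\nu(\lambda_t,b_t)}(u)$ are martingale differences in a Hilbert space, with norm at most $D$. Hence $\mathbb E\|\hat\mu_T-\bar\mu_T\|^2\le D^2/T$. The martingale $\sum_t\zeta_t/t^{3/4}$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives $\|\hat\mu_T-\bar\mu_T\|=o(T^{-1/4})$. Both claims follow because $\Phi$ is $L$-Lipschitz. ∎

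### B.2 Proof of Proposition 2.2

For VaR limits we use Blackwell's algorithm. Write $o_j(\lambda,b)=G_{\nu(\lambda,b)}(u_j)-\delta_j$. For every $q\in\mathbb R^J_+$, some $\lambda$ has $\max_b\sum_jq_jo_j(\lambda,b)\le0$. Otherwise Nature could keep this combination above a positive constant in every round, contradicting controllability. In round $t$, take $q_j=(\sum_{s<t}o_j(\lambda_s,b_s))_+$ and find such a $\lambda_t$ by linear programming. Then $\sum_jq_j^2$ grows by at most $J$ per round, so $\bar V_T\le\sqrt{J/T}$.

For one CVaR limit, let $f_c(R)=c+(R-c)_+/(1-\beta)$ and

$$\alpha^*=\min_{c\in[0,1],\,\lambda}\ \max_b\int f_c\,d\nu(\lambda,b).$$

By Chen et al. (2026, Theorem 2.4), thresholds $c_t\in[0,1]$ can be chosen from past losses so that $\sum_{t\le T}f_{c_t}(R_t)\le T\operatorname{CVaR}_\beta(\hat\mu_T)+O(\sqrt T)$ on every loss sequence. Let Nature compute these thresholds and choose $b_t$ to maximize $\int f_{c_t}\,d\nu(\lambda_t,b)$. Then $\mathbb E\operatorname{CVaR}_\beta(\hat\mu_T)\ge\alpha^*-o(1)$, so controllability gives $\alpha^*\le\alpha$.

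The minimizers $(c,\lambda)$ form a nonempty semialgebraic set over $\mathbb Q$, so one has algebraic coordinates. Playing rational weights within $2^{-t}$ of this $\lambda$ gives $\bar V_T=O(1/T)$. In both cases, Lemma 2.1 completes the proof. ∎

### B.3 Proof of Lemma 2.6

Consider the perfect-information game from $(t,\mu)$ with cost $\max_{t<T\le N}(\bar V_T-LD/\sqrt T)$. The action sets are compact and the cost is continuous. Backward induction gives a value $v$, a policy with cost at most $v$, and a Borel strategy of Nature that forces cost at least $v$ on every play. Fix this strategy. We show $v\le0$ by constructing a random play against it.

Run the $m$th given controller in a private simulation, the guide, with $m$ simulated rounds per real round. Primes denote simulated quantities. Let $\nu'_s$ be the average of $\nu(\lambda'_l,b'_l)$ over the block of rounds $l$ belonging to real round $s$, and put

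$$e_T=\sum_{t<s\le T}\big(\nu(\lambda_s,b_s)-\nu'_s\big).$$

In real round $s$, measurably select a saddle point $(\lambda_s,q_s)$ of the matrix game $\langle e_{s-1},\nu(\lambda,q)\rangle$, in which $\lambda$ minimizes. Play $\lambda_s$, and feed the guide $m$ independent scenarios drawn from $q_s$. This is a valid strategy of Nature for the guide. For each $l$ in the block,

$$\langle e_{s-1},\nu(\lambda_s,b_s)\rangle\le\langle e_{s-1},\nu(\lambda'_l,q_s)\rangle.$$

Let $\zeta_s$ be the block average of the martingale differences $\nu(\lambda'_l,q_s)-\nu(\lambda'_l,b'_l)$, so that $\mathbb E\|\zeta_s\|\le D/\sqrt m$. Since $\|e_{s-1}\|\le ND$,

$$\|e_s\|^2\le\|e_{s-1}\|^2+D^2+2ND\|\zeta_s\|.$$

Therefore, for all $T\in(t,N]$,

$$\bar V_T\le\bar V'_{mT}+L\|\mu-\mu_m\|+\frac LT\Big(TD^2+2ND\sum_{t<s\le N}\|\zeta_s\|\Big)^{1/2}.$$

As $m\to\infty$, the right side tends to $LD/\sqrt T$ in probability for each of these finitely many $T$. Hence $v\le0$. ∎

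### B.4 Proof of Theorem 2.3

**Part 1.** By controllability and Lemma 2.1, Lemma 2.6 applies with $t=0$ and any $N$. The policies that guarantee $\bar V_T\le LD/\sqrt T$ for all $T\le N$ form nonempty, nested, closed subsets of the compact space $\Delta(\mathcal A)^{\mathcal B^*}$. Take a policy in their intersection and apply Lemma 2.1.

**Part 2.** Rounding a policy's weights to multiples of $1/N$ moves each $\bar\mu_T$ by at most $D|\mathcal A|/N$. So $\mathrm{Plan}(N)$ guarantees $\bar V_T\le C_0/\sqrt T$ for $T\le N$, where $C_0=\lceil LD(1+|\mathcal A|)\rceil$.

The plan is computed by backward induction on the cumulative weights of the pairs $(a,b)$. There are at most $(N^2+1)^{|\mathcal A||\mathcal B|}$ such states, and (1) evaluates $\Phi$ exactly at each. Since $\theta_k\le\theta_{k-1}^4$ for $k\ge1$, the time spent in round $t$ is polynomial in $t$.

Let $\theta<T$ be the last restart time before $T$. Let $\mu'$ be the average loss law over rounds $\theta+1,\dots,T$. Then $\|\bar\mu_T-\mu'\|\le D\theta/T$ and $\Phi(\mu')\le C_0/\sqrt{T-\theta}$. Use these bounds when $\theta\le T/2$, and use $\bar V_T\le1$ otherwise. In both cases,

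$$\bar V_T\le C_0\sqrt{2/T}+2LD\,\theta/T.\tag{6}$$

The restart times do not depend on the play, and $2^j$ is one of them with probability at most $2/(j+1)$. Thus

$$\mathbb E\theta\le\sum_{2^j<T}\frac{2^{j+1}}{j+1}=O(T/\log T).$$

For a general $\varepsilon$, Cauchy condensation gives $\sum_j\varepsilon(2^j)=\infty$. Split the positive integers computably into consecutive finite blocks, on each of which $\sum_j\varepsilon(2^j)\ge1$. Draw $j_k$ from the $k$th block with probability proportional to $\varepsilon(2^j)$. The condition $\varepsilon(2T)\ge\frac34\varepsilon(T)$ makes $2^j\varepsilon(2^j)$ grow geometrically, so

$$\mathbb E\theta\le\sum_{2^j<T}2^j\varepsilon(2^j)=O(T\varepsilon(T)).$$

It also implies $T^{-1/2}=O(\varepsilon(T))$. Now apply (6) and Lemma 2.1.

**Part 3.** Let $\mathcal S$ be the set of $\mu\in\mathcal M$ for which the conclusion of Lemma 2.6 holds for all $1\le t<N$. We use the following criterion.

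(∗) Suppose that, along a sequence $k\to\infty$, we have $\mu_k\to\mu$ and policies from $(k!,\mu_k)$ that guarantee $\bar V_T\le\epsilon_k$ on $(k!,(k+1)!]$, where $\epsilon_k\to0$. Then $\mu\in\mathcal S$.

This is Lemma 2.6 with $m=k!/t$, since $m$ is an integer and $mN\le(k+1)!$ for large $k$. Applying (∗) to a limit point of $\bar\mu_{k!}$ under the policy of part 1 shows that $\mathcal S$ is nonempty.

The algorithm plays any fixed action in round 1. At time $t=k!$, it sets $N=(k+2)!$ and searches the policies from $(t,\bar\mu_t)$ whose weights are multiples of $1/N$. It selects one that guarantees

$$\bar V_T\le C_0/\sqrt T+\rho_k\,t/T\quad\text{for all }t<T\le N\tag{7}$$

with the least $\rho_k\ge0$, and follows it until time $(k+1)!$. Rounding a policy that starts from a point of $\mathcal S$ shows that

$$\rho_k\le L\operatorname{dist}(\bar\mu_{k!},\mathcal S)\le LD.$$

By (7), the unused remainder of the selected policy guarantees $\bar V_T\le C_0/\sqrt{(k+1)!}+LD/(k+1)$ on $((k+1)!,(k+2)!]$. So (∗) puts every limit point of the laws $\bar\mu_{k!}$ in $\mathcal S$, even if these laws come from different plays. Since $\mathcal M$ is compact, $\operatorname{dist}(\bar\mu_{k!},\mathcal S)\to0$ uniformly. Hence $\rho_k\to0$ uniformly, and (7) gives $\bar V_T\to0$. Lemma 2.1 gives the almost sure claim. ∎

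### B.5 Proof of Lemma 3.1

Since (5) is affine in $r$, we have $\bar\mu_t=\mu_r$, where $r$ is the ledger divided by $t$. By definition, $G_{\mu_r}(u_j)-\delta_j=\kappa\ell_j(r)$. Also $\int_0^12(c-s)_+\,dc=1-2s+g(s)$. Splitting the integral in (1) into thirds, the terms in $\ell_j$ cancel and

$$3\tau\operatorname{CVaR}_\beta(\mu_r)=\tau-\kappa\big(1-2s+g(s)\big)+\frac\tau2+\kappa(w-2s+1)+\frac1J\sum_j\delta_j.$$

Thus $\operatorname{CVaR}_\beta(\mu_r)-\alpha=\frac{\kappa}{3\tau}(w-g(s))$. Both claims follow. ∎

### B.6 Proof of Lemma 3.2

Fix $\xi\in\mathcal P$, and always play this $\xi$ together with $\eta=\xi^2$. An action specifies a separate pair $(w_b,v_b)$ for each scenario, so we may choose that pair as if $b_t$ were known.

Choose $w_b$ so that (3) is an equality:

$$W_t=\max_{c\in[0,1]}(2cS_t-c^2t).$$

Substituting $1-c$ for $c$ gives

$$W'_t:=W_t-2S_t+t=\max_{c\in[0,1]}\big(2c(t-S_t)-c^2t\big).$$

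We record four facts.

- Both $S_t$ and $t-S_t$ have increments in $[-1,2]$, so $W_t$ and $W'_t$ change by at most $3$ per round. In particular, $w_b$ is admissible.
- Taking $c=0$ and $c=1/2$ gives $W_t,W'_t\ge0$ and $W_t+W'_t\ge t/2$.
- In a scenario $i\in\{1,\dots,d\}$, $W_t$ does not decrease, because $4c-c^2\ge0$.
- The increment of $2\xi S_t-\xi^2t$ equals $\eta$ in idle rounds and is at least $-3$ otherwise. Hence $H_t\le2\xi S_t-\xi^2t\le W_t$.

Let $\mathcal C\subset\mathcal V$ be the convex cone of polynomials that are nonpositive on $\mathbb N^d$. It is preserved by every $M_i$, and it contains $p_{\xi,\eta}$ by (2). We maintain

$$X_t,Y_t\in\mathcal C,\qquad|X_t|\le W'_t,\qquad|Y_t|\le W_t,\qquad|X_t|+|Y_t|\le t/2.\tag{8}$$

Let $\tilde X=X_{t-1}+\gamma p_{\xi,\eta}$ in an idle round and $\tilde X=X_{t-1}$ otherwise. Let $\tilde Y=Y_{t-1}$. Both lie in $\mathcal C$, and $|\tilde X|+|\tilde Y|\le t/2\le W_t+W'_t$. There are three cases.

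- If $|\tilde X|>W'_t$, take $v_b=(1-W'_t/|\tilde X|)\tilde X$. Then $|v_b|=|\tilde X|-W'_t\le7/2$ and $|X_t|=W'_t$. Moreover, $|Y_t|\le|\tilde Y|+|v_b|\le t/2-W'_t\le W_t$.
- If $|\tilde Y|>W_t$, then $W$ has decreased, so the scenario is $\mathsf{idle}$ or $\mathsf{back}$. Take $v_b=-(1-W_t/|\tilde Y|)\tilde Y$. Then $|v_b|\le3$, $|Y_t|=W_t$ and $|X_t|\le t/2-W_t\le W'_t$.
- Otherwise take $v_b=0$.

In each case both registers stay in $\mathcal C$, so (8) is preserved. In particular, $(X_t+Y_t)(0)\le0$. Thus $\Psi_t=0$, and Lemmas 3.1 and 2.1 finish the proof. ∎

### B.7 Proof of Lemma 3.3

Write $t_h=3^ht$ and $Z_T=X_T+Y_T$. We bound $\gamma^nZ_t(z)$ from above and then from below.

We always have $-T\le S_T\le2T$. A $\mathsf{back}$ phase from time $T$ to time $3T$ therefore ends with $S_{3T}\le0$, and an even phase ends with $S_{3T}\ge3T$. By (3) and (4),

$$|Y_{t_{2l-1}}|\le2\Psi_{t_{2l-1}},\qquad|X_{t_{2l}}|\le2\Psi_{t_{2l}}.$$

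The sum $Z$ is constant during odd phases. The quantity $M_{i_l}X+Y$ is constant during phase $2l$. Hence

$$Z_{t_{2l}}-M_{i_l}Z_{t_{2l-2}}=(\mathrm{Id}-M_{i_l})\big(X_{t_{2l}}+Y_{t_{2l-1}}\big).$$

Each $M_i$ has norm at most one, so

$$\big|Z_{t_{2n}}-M_{i_n}\cdots M_{i_1}Z_t\big|\le4\sum_{h=1}^{2n}\Psi_{t_h}.$$

For every $p\in\mathcal V$, we have $(M_{i_n}\cdots M_{i_1}p)(0)=\gamma^np(z)$. In particular, $\gamma^n|p(z)|\le|p|$. Since $Z_{t_{2n}}(0)\le\Psi_{t_{2n}}$,

$$\gamma^nZ_t(z)\le5\sum_{h=1}^{2n}\Psi_{t_h}.\tag{9}$$

Now let $m\le c_zt$ be the number of non-idle rounds up to $t$, and let $\bar\eta_t=\frac1t\sum_{s\le t}\eta_s$. The table of increments gives

$$|S_t-t\bar\xi_t|\le2m,\qquad H_t\ge t\bar\eta_t-4m,\qquad|Z_t-\gamma t\,p_{\bar\xi_t,\bar\eta_t}|\le9m.$$

We have $H_t\le t\,g(S_t/t)+2\Psi_t$, and $g$ is $2$-Lipschitz. Thus $t(\bar\eta_t-\bar\xi_t^2)\le2\Psi_t+8m$. Since $Q(z)=0$,

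$$t\,p_{\bar\xi_t,\bar\eta_t}(z)=t-t(z_2\bar\xi_t-z_1)^2-z_2^2\,t(\bar\eta_t-\bar\xi_t^2)\ge\tfrac34t-z_2^2(2\Psi_t+8m).$$

Also $\gamma^nZ_t(z)\ge\gamma^{n+1}t\,p_{\bar\xi_t,\bar\eta_t}(z)-9m$. Combining these with (9), and using $\gamma\le1\le z_2$, gives

$$\tfrac34\gamma^{n+1}t\le17z_2^2m+5z_2^2\sum_{h=0}^{2n}\Psi_{t_h}.$$

Suppose every $\bar V_{t_h}$ were less than $c_z$. By Lemma 3.1, the sum would be at most $\frac32K9^nc_zt$. The right side would then be at most $25Kz_2^29^nc_zt=\frac58\gamma^{n+1}t$, a contradiction. ∎

### B.8 Proof of Lemma 3.4

Generate the algorithm's coins and the draws of $(a_t,R_t)$ from disjoint parts of one sequence $\omega$ of fair bits. Sampling from a rational mixture terminates almost surely, and so does comparing a uniform variable with a rational. So a single Turing machine computes $\lambda_t$ from $\omega$ and $b_1,\dots,b_{t-1}$, and halts almost surely. We use this coupling here and in B.9.

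Let $E$ be the event that $\bar\xi_t\notin I_z$ for all $z\in\mathcal Z$ and all $t\ge f(z)$. We must show that $\mathbb P(E)=0$.

*On $E$, every limit point of $(\bar\xi_t)$ lies in $\mathcal P$.* Let $\xi\in[0,1]\setminus\mathcal P$. By Dirichlet's approximation theorem, there are pairs $(z_1,z_2)\in\mathbb N^2$ with $z_2$ arbitrarily large and $|z_2\xi-z_1|<1/4$. Such a pair belongs to $\mathcal E$ once $z_2>2/\operatorname{dist}(\xi,\mathcal P)$. So $\xi$ lies in the interior of some $I_z$ and is not a limit point.

*On $E$, the digits of a limit point can be read at computable times.* Stage $n$ of the middle-thirds construction has $2^n$ intervals. The midpoints of the gaps between them cut $[0,1]$ into $2^n$ cells. For $\xi\in[0,1]$, let $\sigma_n(\xi)\in\{0,1\}$ be the $n$th digit shared by the Cantor points in the cell of $\xi$, with midpoints assigned to the left cell.

Each midpoint equals $z_1/z_2$ with $z_2=4\cdot3^n$, and is at distance at least $2/z_2$ from $\mathcal P$. So a search finds a corresponding $z\in\mathcal Z$. Let $t_n$ be the largest of $8\cdot3^n$ and the values of $f$ at these finitely many $z$. The sequence $(t_n)$ is computable.

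For $t\ge t_n$, the step $|\bar\xi_{t+1}-\bar\xi_t|\le1/(t+1)$ is shorter than the intervals $I_z$ centered at the midpoints. On $E$ the sequence avoids these intervals, so it stays in one cell from time $t_n$ on. Its limit points lie in the same cell. Therefore, on $E$,

$$\sigma_n(\bar\xi_{t_n})=i\quad\text{whenever }n\in A_i.\tag{10}$$

*Majority vote.* Suppose $\mathbb P(E)>0$. By the Lebesgue density theorem, there is a finite prefix of $\omega$ conditionally on which $E$ has probability above $2/3$. Given $n$, run the machine for $\sigma_n(\bar\xi_{t_n})$ on all finite extensions of this prefix in parallel. This approximates the conditional probabilities of the two outputs from below. They sum to one, so one approximation eventually exceeds $1/3$. Return that output.

This defines a total computable function. If $n\in A_i$, then by (10) the output $1-i$ has conditional probability below $1/3$, so the function returns $i$. This contradicts the choice of $A_0$ and $A_1$. ∎

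### B.9 Proof of Theorem 2.4

The instance of Section 3 is controllable by Lemma 3.2. In both parts we may replace $\varepsilon(T)$ by $\varepsilon(T)+1/\lfloor T^{1/4}\rfloor$, which preserves effective summability. So assume $\varepsilon(T)\ge T^{-1/4}$.

**Part 1.** Fix an algorithm. We claim that, for every integer $C\ge1$, every finite scenario sequence $\mathbf b$ has a proper extension, of some length $T$, against which $\mathbb E\bar V_T>C\varepsilon(T)$.

Suppose this fails for $C$ and $\mathbf b$, and let $t_0$ be the length of $\mathbf b$. Consider the play against $\mathbf b$ followed by idle rounds forever. Fix $z\in\mathcal Z$, with $n=\|z\|_1$, and fix $t>t_0/c_z$. Auditing $z$ at time $t$ leaves the first $t$ rounds unchanged and produces a fixed extension of $\mathbf b$. Lemma 3.3 and our supposition give

$$\mathbb P\big(|z_2\bar\xi_t-z_1|\le\tfrac12\big)\le\frac1{c_z}\sum_{h=0}^{2n}C\varepsilon(3^ht)\le\frac{(2n+1)C}{c_z}\,\varepsilon(t).\tag{11}$$

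A running average moves slowly: $|\bar\xi_s-\bar\xi_t|\le(s-t)/s$ for $s\ge t$. If $\bar\xi_t\in I_z$, then $|z_2\bar\xi_s-z_1|\le1/2$ for all integers $s\in[t,\,t+t/(4z_2)]$. The sum of $1/s$ over these $s$ is at least $1/(8z_2)$. By Markov's inequality and (11), for $T_0>t_0/c_z$,

$$\mathbb P\big(\bar\xi_t\in I_z\text{ for some }t\ge T_0\big)\le\frac{8z_2(2n+1)C}{c_z}\sum_{s\ge T_0}\frac{\varepsilon(s)}s.$$

By effective summability, we can compute $T_0=f(z)>t_0/c_z$ for which the right side is at most $2^{-n-d-1}$. Since $\sum_{z\in\mathbb N^d}2^{-\|z\|_1}=2^d$, these bounds sum to at most $1/2$. This contradicts Lemma 3.4 and proves the claim.

For a fixed finite scenario sequence, $\mathbb E\bar V_T$ can be approximated from below by enumerating prefixes of $\omega$. So a search finds the extension in the claim. Applying it successively with $C=1,2,\dots$ yields a computable sequence with $\limsup_T\mathbb E\bar V_T/\varepsilon(T)=\infty$. Lemma 2.1 transfers this to $V_T$.

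**Part 2.** Let $m_t$ be the number of non-idle rounds up to $t$. Nature plays $\mathsf{idle}$ by default. After each idle round $t$, it looks for $z\in\mathcal Z$ with

$$\|z\|_1\le t,\qquad m_t\le c_zt,\qquad2\varepsilon(t)<c_z,\qquad\bar\xi_t\in I_z.\tag{12}$$

If there is one, Nature audits the first such $z$ and then returns to idle play. This strategy is computable and does not depend on the algorithm. By Lemma 3.3, an audit at time $t$ produces some $T\ge t$ with $\bar V_T\ge c_z>2\varepsilon(T)$.

Suppose that only finitely many audits occur with positive probability. There are countably many finite scenario sequences. So there is one, $\mathbf b$, of length $t_0$, such that with positive probability the scenarios are $\mathbf b$ followed by idle rounds forever. On this event, the play coincides with the play against that fixed sequence, and (12) fails for all $z\in\mathcal Z$ and $t>t_0$.

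Let $f(z)$ be the least $t>t_0$ with $\|z\|_1\le t$, $t_0\le c_zt$ and $2\varepsilon(t)<c_z$. This function is computable, and the first three conditions of (12) hold for all $t\ge f(z)$. So the fourth fails for all $z$ and all $t\ge f(z)$ with positive probability, contradicting Lemma 3.4.

Hence, almost surely, $\bar V_T>2\varepsilon(T)$ infinitely often. By Lemma 2.1, $V_T>\varepsilon(T)$ infinitely often. ∎

### B.10 Proofs of the Corollaries

**Corollary 4.1.** In each round, move the safeguard's weight to a fixed action of $\mathcal A$. Form the ledger from these modified weights, and let $\tilde V_T$ be the violation of their average loss law. The modified weights are still computed from $\omega$ and past scenarios. This is the only property of an algorithm used in B.8 and B.9, so the lower bounds proved there for $\bar V_T$ hold for $\tilde V_T$. Finally, $\tilde V_T\le\bar V_T+LDF_T$. Apply those bounds to the rate $\lceil LD\rceil\varepsilon$ and use Lemma 2.1. ∎

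**Corollary 4.2.** In (5), replace each $\ell_j$ by $\ell_j-\ell_{j+1}$, where $\ell_{J+1}=0$. The formula for $\operatorname{CVaR}_\beta$ in B.5 is unchanged. Put $\delta_0=\tau/2$ and $\tau_j=(\delta_{j-1}+\delta_j)/2$. For small $\kappa$, the survival function crosses $\tau_j$ at its jump at $u_j$. By (1),

$$\operatorname{CVaR}_{1-\tau_j}(\mu_r)=u_j+\frac1{3J\tau_j}\sum_{l=j}^J\delta_l+\frac{\kappa}{3J\tau_j}\,\ell_j(r).$$

So each condition $\ell_j(r)\le0$ is a CVaR limit. Lemma 3.1 holds with $K=3J/\kappa$, and the remaining proofs are unchanged. ∎

**Corollary 4.3.** The proofs in B.1, B.3 and B.4 use only that the payoffs are bounded vectors in a Hilbert space, and that $\Phi$ is bounded, Lipschitz and exactly computable at rational points. On the convex hull of the payoffs, the distance to a semialgebraic target has these properties, with algebraic values. This gives the upper bounds.

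For the lower bounds, take the ledger increments as payoffs and

$$\{r:\ w\le g(s),\ \ell_j(r)\le0\text{ for all }j\}$$

as the target. It is approachable by Lemma 3.2 and the martingale bound of B.1. An algorithm for this game is an algorithm for the hard instance whose weights $\lambda_t$ are point masses. By B.5, its $\bar V_T$ in the hard instance is at most a constant times the distance from the average payoff to the target. The lower bounds of B.9 therefore apply to that distance. ∎
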